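\documentclass[twocolumn,letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\B{\mathcal{B}}
\def\PP{\mathbb{P}}

\title{\LARGE\bf Data-driven certification of exact invariant sets of smooth black-box systems: complexity and Lyapunov dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many noise-free simulator calls are needed to prove that a trajectory of an unknown map on $\R^n$ satisfies its constraints forever. The only prior knowledge is a bound on the Jacobian and on its Lipschitz constant. We give a deterministic algorithm whose answer is always correct. Suppose that at time $\tau$ the trajectory enters a safe trapping region, with margin $\eta$, around an attractor of Lyapunov dimension less than $d$. Then the algorithm stops after $\tilde O(\tau+n\nu\eta^{-d/2})$ calls, where $\nu$ is a covering number of the region at a fixed scale. The hidden constant and that scale depend on $d$, the derivative bounds and a volume contraction time, but not on $n$. If almost every trajectory enters such a region or violates the constraints, we obtain an exactly invariant, implicitly described set that, with high confidence, misses at most a prescribed measure of the maximal invariant set. A randomized variant of the test depends on the Frobenius norm of a Jacobian in place of $n$. Conversely, the exponent of $\eta$ is optimal at integer Lyapunov dimensions. If only a strict Lipschitz bound larger than one is known, then for every system exponentially many calls are needed to certify an invariant set of positive volume.
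\end{abstract}

\section{Introduction}
Invariant sets turn a finite computation into a statement about all future times: a state inside an invariant subset of the constraints is safe forever. The largest such subset, the maximal invariant set, is therefore a basic object of constrained control, and many model-based algorithms compute or approximate it \cite{Bla99,GT91}.

For systems known only through a simulator, Wang and Jungers \cite{WJ19} proposed to sample initial states, estimate the time after which no further trajectory leaves the constraints, and describe the resulting set implicitly through the simulator. Their sample size does not depend on the state dimension $n$, but two gaps remain. First, the set is only almost invariant. Second, their comparison with the maximal invariant set \cite[Theorem~2]{WJ19} requires knowing which sampled trajectories \emph{never} leave. As they point out, this cannot be verified in general, so their algorithm declares a trajectory safe once it has survived for a long time and stays near its own past.

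Later work has followed two lines, see the survey \cite{Survey}. Statistical methods scale well but allow a small set of violations, e.g., \cite{DMAKT26}. Deterministic methods prove invariance from a Lipschitz bound by covering a region of the state space with samples \cite{Korda,KD23,Strong25}, at a cost that is in general exponential in $n$. Exponential lower bounds are known for removing the probability from reachability guarantees under Lipschitz assumptions \cite{DDTA25} and for estimating reachable sets from independent endpoints \cite{LTSM26}. Other positive results use structure known in advance, such as monotonicity \cite{GZJ26,AZJ26}, or are local to an equilibrium \cite{GDT}. Korda \cite{Korda}, working with a given data set, asked for lower bounds and for classes of systems on which the exponential dependence can be avoided.

This paper closes both gaps for smooth systems with safe attractors, and addresses Korda's questions when the simulator can be queried adaptively and without noise. The algorithms know bounds on the Jacobian and on its Lipschitz constant, and nothing else about the dynamics. Their correctness rests on these two bounds alone. Their cost depends on an unknown trapping region inside the constraints, through its margin $\eta$, a covering number $\nu$, the time $\tau$ needed to reach it, and a dimension $d$ in which volumes contract within $m$ steps. Any $d$ above the Lyapunov dimension of the attractor will do. With constants that depend on $d$, $m$ and the derivative bounds, we prove the following.
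\begin{itemize}
\item Infinite-horizon safety of a state is decided with certainty by $\tilde O(\tau+n\nu\eta^{-d/2})$ queries, in time polynomial in this number (Theorem~\ref{thm:main}). The attractor may be chaotic, and no rate of attraction is assumed.
\item If a small error probability is allowed, there is a polynomial query bound in which $n$ is replaced by the squared Frobenius norm of the $m$-step Jacobian (Theorem~\ref{thm:random}).
\item If most trajectories reach the trapping region or leave the constraints, an exactly invariant set within measure $\epsilon$ of the maximal one is found with high confidence. The query bound is linear in $n$ and $1/\epsilon$ (Theorem~\ref{thm:set}).
\item With only a strict Lipschitz bound larger than one, certifying an invariant set of positive volume takes exponentially many queries for every system. The exponent of $\eta$ above is optimal at integer Lyapunov dimensions (Theorems~\ref{thm:lip} and~\ref{thm:exp}).
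\end{itemize}
To our knowledge, these are the first certificates of exact invariance for black-box systems with general attractors in which the dimension of the attractor replaces $n$ in the exponent.

Several ingredients are borrowed. Enclosing the image of a ball by a linearization is standard in simulation-based verification \cite{DM07,FM15}. Growing a cover along the dynamics comes from set-oriented numerics, which has also been used to approximate low-dimensional attractors of infinite-dimensional systems \cite{DH96,DHZ16}. Sets that return into themselves are used in \cite{SBM22}. Our counting lemma adapts the dimension estimates of Douady and Oesterl\'e \cite{DO80} and Hunt \cite{Hunt96}. The difficulty here is that the algorithm perturbs trajectories at the very scale at which its balls must be counted. Losing a constant factor in that scale would cost a factor exponential in $n$.

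Section~\ref{sec:pre} describes the setting. Section~\ref{sec:main} develops the test for a single state, and Section~\ref{sec:set} uses it to approximate the maximal invariant set. Lower bounds and examples follow in Sections~\ref{sec:lower} and~\ref{sec:ex}.

We use the following notation. Norms are Euclidean or spectral, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The closed unit ball of any Euclidean space is $\B$, and $B(c,r)=c+r\B$. Sums of sets are Minkowski sums. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. We write $a_+=\max\{a,0\}$ and $\log=\log_2$, and $\tilde O$ hides logarithmic factors.

\section{Preliminaries}\label{sec:pre}
Consider the system
\begin{align}
x(t+1)=f(x(t)),\qquad x(t)\in\R^n,
\end{align}
with a compact constraint set $X$. Let $f^t$ be the $t$-th iterate and
\begin{align}
O_T=\{x: f^t(x)\in X,\ 0\le t\le T\},\quad O_\infty=\bigcap_{T\ge0}O_T .
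\end{align}
A set $Z\subseteq X$ is \emph{invariant} if $f(Z)\subseteq Z$. The maximal invariant set is $O_\infty$.

For known $L\ge2$ and $M>0$, let $\mathcal F(L,M)$ be the class of $C^1$ maps with
\[
\|Df(x)\|\le L,\qquad \|Df(x)-Df(y)\|\le M\|x-y\|
\]
for all $x,y$. Except in Theorem~\ref{thm:lip}, we assume $f\in\mathcal F(L,M)$. A \emph{query} returns $f(x)$ at a chosen point $x$. Our algorithms query only points of $X$, so it is enough that $f$ agrees on $X$ with a member of the class. Running time counts exact real operations, singular value decompositions, and tests of whether a ball lies in $X$.

Given an integer $m\ge1$, we always write $F=f^m$ and $K=(L+1)^m$. By the chain rule, $f^t$ is $K$-Lipschitz for $t\le m$, and $DF$ is $MK^2$-Lipschitz. Hence
\begin{align}\label{eq:taylor}
\|F(x+v)-F(x)-DF(x)v\|\le\tfrac12MK^2\|v\|^2 .
\end{align}
Our certificates are sets of the following kind.

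\begin{definition}
A set $S$ is a \emph{core} of period $m$ if $f^t(S)\subseteq X$ for $0\le t<m$ and $f^m(S)\subseteq S$.
\end{definition}

For a core, $\bigcup_{t<m}f^t(S)$ is invariant, so $S\subseteq O_\infty$.

We next introduce the quantities that govern the cost. For $d>0$, let $k=\lceil d\rceil-1$ and
\[
\Psi_d(J)=\sigma_1(J)\cdots\sigma_k(J)\,\sigma_{k+1}(J)^{d-k}.
\]
This function is continuous and satisfies $\Psi_d(JJ')\le\Psi_d(J)\Psi_d(J')$ \cite[Chapter~V]{Temam}. The \emph{Lyapunov dimension} $\dim_L A$ of a compact invariant set $A$ is the infimum of those $d$ for which $\max_{x\in A}\Psi_d(Df^m(x))<1$ for some $m$. This property passes from $d$ to every larger value. We fix the constants
\begin{align}\label{eq:const}
\theta=4000^{-d-1},\quad \sigma_*=(\theta K^{-k})^{\frac1{d-k}},\quad r_*=\frac{\sigma_*^2}{MK^2},
\end{align}
none of which depends on $n$.

\begin{definition}\label{def:trap}
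Let $0<\eta\le1/M$. A nonempty compact set $U\subseteq X$ is a \emph{$(d,m,\nu,\eta)$-trap} if\\
(a) $f(U)+\eta\B\subseteq U$;\\
(b) $\Psi_d(Df^m(x))\le\theta$ for all $x\in U$;\\
(c) $U$ is covered by $\nu$ balls of radius $r_*$.\\
Its \emph{size} is $W=\nu(M\eta)^{-d/2}\ge1$. The \emph{settling time} $\tau(x)$ is the first $t\ge 0$ with $f^t(x)\in U$ or $f^t(x)\notin X$, and is infinite if there is none.
\end{definition}

Since $\sigma_{k+1}^d\le\Psi_d$, on a trap we have
\begin{align}\label{eq:small}
\sigma_{k+1}(DF(x))\le1/4000,\qquad \sigma_*\le 1/4000 .
\end{align}
Every attractor in the interior of $X$ lies in a trap.

\begin{proposition}\label{prop:trap}
Let $A\subseteq\operatorname{int}X$ be a nonempty, compact, invariant and asymptotically stable set, and let $d>\dim_LA$. For some $m$ and $\eta$, there is a $(d,m,\nu,\eta)$-trap containing $A$ in its interior, where $\nu$ is the number of balls of radius $r_*/2$ needed to cover $A$.
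\end{proposition}
\textbf{Proof of Proposition~\ref{prop:trap}}: By submultiplicativity, $\Psi_d(Df^m)<\theta$ on $A$ for some $m$. We use the usual converse Lyapunov function
\[
v(x)=\sup_{t\ge0}\,(2-2^{-t})\operatorname{dist}(f^t(x),A).
\]
It is lower semicontinuous on $\R^n$ and vanishes on $A$. The basin of $A$ is open, and convergence to $A$ is locally uniform on it. On the basin, therefore, $v$ is continuous and the supremum is attained. As the weights increase strictly, $v(f(x))<v(x)$ at points of the basin where $v(x)>0$.

The set $U=\{v\le\delta\}$ is compact and lies in $A+\delta\B$. For small $\delta>0$, it lies in $X$ and in the basin, and satisfies (b) and (c). The compact set $f(U)$ lies in the open set $\{v<\delta\}$, which gives (a) for some $\eta$. $\Box$

In particular, $\tau(x)$ is finite for every $x$ whose trajectory converges to $A$ or leaves $X$. From now on, $C$ denotes constants that depend only on $L$, $m$ and $d$.

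\section{Main results}\label{sec:main}
To prove that a trajectory is safe, we place a small ball around one of its late states. We then add balls until their union is a core.

\subsection{Enclosures}
Fix $m$ and a radius $0<h\le1/(100MK^3)$. An \emph{enclosure} at $c\in\R^n$ is a pair $(z,Y)$, where $z\in\R^n$ and $Y$ is a matrix with $n$ rows. It is \emph{valid} if $f^t(B(c,h))\subseteq X$ for $0\le t<m$ and
\begin{align}\label{eq:valid}
F(B(c,h))\subseteq z+hY\B+\tfrac h4\B .
\end{align}
It is \emph{tight} if
\begin{align}\label{eq:tight}
z+hY\B\subseteq F(c)+16h\,DF(c)\B+\tfrac h{16}\B .
\end{align}

We compute enclosures from affine models stored at points called \emph{anchors}. Let $\rho=\sqrt{h/(100MK)}$, so that $Kh\le\rho$. Creating an anchor $a$ takes $n+1$ queries. They give $f(a)$ and the forward-difference Jacobian $J_a$ with step $h/\sqrt n$. We put $\hat f_a(x)=f(a)+J_a(x-a)$.

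Given $c$, set $z_0=c$ and $Y_0=I$. For $t=0,\dots,m-1$:
\begin{enumerate}
\item Test whether $B(z_t,2Kh)\subseteq X$, and report failure if not. We call this the \emph{ball test}.
\item Take an anchor $a$ with $\|z_t-a\|\le\rho$. If there is none, create one at $a=z_t$.
\item Set $z_{t+1}=\hat f_a(z_t)$ and $Y_{t+1}=J_aY_t$.
\end{enumerate}

\begin{lemma}\label{lem:encl}
Every computed $z_t$ satisfies $\|z_t-f^t(c)\|\le0.03h$. If no ball test fails, $(z_m,Y_m)$ is valid and tight.
\end{lemma}
\textbf{Proof of Lemma~\ref{lem:encl}}: Each column of $J_a-Df(a)$ has norm at most $Mh/(2\sqrt n)$, so $\|J_a-Df(a)\|\le Mh/2$. It follows that $\|J_a\|\le L+1$, that $\|Y_t\|\le K$, and that $\|f-\hat f_a\|\le3M\rho^2$ on $B(a,2\rho)$.

Let $\|v\|\le h$ and $w_t=z_t+Y_tv$. With $a$ the anchor used at step $t$, we have $w_{t+1}=\hat f_a(w_t)$ and $\|w_t-a\|\le\rho+Kh\le2\rho$. Thus $\|w_{t+1}-f(w_t)\|\le3M\rho^2$, and
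\[
\|w_t-f^t(c+v)\|\le3M\rho^2\sum_{i<t}L^i\le3MK\rho^2=0.03h .
\]
This gives the first claim and (\ref{eq:valid}). It also gives $f^t(B(c,h))\subseteq B(z_t,2Kh)$, which completes validity. By (\ref{eq:taylor}), $w_m$ is within $0.03h+h/600\le h/16$ of $F(c)+DF(c)v$, which gives (\ref{eq:tight}). $\Box$

\subsection{Data-driven construction of a core}
For an enclosure $(z,Y)$, let $l$ be the number of singular values of $Y$ above $1/4$. In the span of the $l$ leading right singular vectors, take the cubic lattice of mesh $1/(4\|Y\|\sqrt l)$. The \emph{net points} are the points $z+hYv$, where $v$ is a lattice point with $\|v\|\le1$. If $l=0$, the only net point is $z$. Projecting onto this span and rounding coordinates toward zero shows that every point of $z+hY\B$ is within $h/4+h/4$ of a net point.

\begin{algorithm}[h]
\caption{Construction of a core}\label{alg:core}
\textbf{Input:} a point $y$ and parameters $m,h$.
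\begin{enumerate}
\item Start with the set of centers $\Gamma=\{y\}$ and no anchors.
\item Choose an untreated $c\in\Gamma$ and compute an enclosure at $c$. If this fails, stop without output.
\item Go through its net points. Add each one to $\Gamma$ if its distance from the current $\Gamma$ exceeds $h/4$. Mark $c$ as treated.
\item If all centers are treated, return $S=\Gamma+h\B$. Otherwise go to Step 2.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:sound}
If Algorithm~\ref{alg:core} returns $S$ and all its enclosures are valid, then $S$ is a core of period $m$ containing $B(y,h)$.
\end{lemma}
\textbf{Proof of Lemma~\ref{lem:sound}}: Validity gives $f^t(S)\subseteq X$ for $t<m$. For $c\in\Gamma$, a point of $F(B(c,h))$ is within $h/4+h/2$ of a net point, which is within $h/4$ of $\Gamma$. $\Box$

\subsection{Counting the centers}
Let $U$ be a $(d,m,\nu,\eta)$-trap. An \emph{$h$-chain} of length $\ell$ is a sequence $c_0,\dots,c_\ell$ in $U$ with
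\begin{align}\label{eq:chain}
c_{i+1}\in F(c_i)+16h\,DF(c_i)\B+\tfrac h{16}\B .
\end{align}
Let $R_h$ be the set of endpoints of $h$-chains of length at least $\log(8r_*/h)$. A chain can jump by much more than $h$. Nevertheless, $R_h$ has a small cover by balls of radius $h/8$.

\begin{lemma}\label{lem:cover}
If $h/8\le\delta\le r_*$, then $R_h$ is covered by at most $C\nu(M\delta)^{-d}$ balls of radius $\delta$.
\end{lemma}
\textbf{Proof of Lemma~\ref{lem:cover}}: For $y\in U$, put
\[
\bar\sigma(y)=\max\{\sigma_{k+1}(DF(y)),\sigma_*\},
\]
and let $s(y)$ be the power of two in $[600\bar\sigma(y),1200\bar\sigma(y))$. By (\ref{eq:small}), $s(y)\le1/2$. Let $\bar r=r_*/(600\sigma_*)=\sigma_*/(600MK^2)$.

\emph{Step 1: one ellipsoid.} Let $l\le k$ be the number of singular values of $DF(y)$ above $\bar\sigma=\bar\sigma(y)$. Let $E$ be the $l$-dimensional ellipsoid formed by the corresponding axes of $DF(y)\B$. Within its span, $E+\frac{\bar\sigma}2\B\subseteq\frac32E$. Comparing volumes, a maximal $\bar\sigma$-separated subset $\mathcal N(y)$ of $E$ has at most $3^l\sigma_1\cdots\sigma_l\bar\sigma^{-l}$ points. Moreover,
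\begin{align}\label{eq:ell}
DF(y)\B\subseteq \mathcal N(y)+2\bar\sigma(y)\B .
\end{align}
The product $\sigma_1\cdots\sigma_l\bar\sigma^{d-l}$ is at most $\Psi_d(DF(y))\le\theta$ if $\bar\sigma=\sigma_{k+1}$. It is at most $K^k\sigma_*^{d-k}=\theta$ if $\bar\sigma=\sigma_*$. Therefore
\begin{align}\label{eq:kraft}
|\mathcal N(y)|\,s(y)^d\le3^k1200^d\theta\le1/2 .
\end{align}

\emph{Step 2: a tree of balls.} Let $B$ be a ball of radius $r\le\bar r$. On $B\cap U$, the function $\bar\sigma$ varies by at most $2MK^2r\le\sigma_*$, so $s(\cdot)$ takes at most two values. For each value $s$, choose $y\in B\cap U$ with $s(y)=s$. The \emph{children} of $B$ are the balls
\[
B\big(F(y)+130rq,\ sr\big),\qquad q\in \mathcal N(y).
\]
By (\ref{eq:kraft}), the $d$-th powers of their radii sum to at most $r^d$. Radii decrease strictly along the tree, so no node of radius $\delta$ descends from another one. Hence the tree rooted at $B$ has at most $(r/\delta)^d$ nodes of radius exactly $\delta$.

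\emph{Step 3: chains follow the tree.} Suppose that $c_i\in B$ and that $s=s(c_i)$ satisfies $sr\ge\delta$. We claim that $c_{i+1}$ lies in a child of radius $sr$. Let $y$ be the point chosen for $s$. Since $h\le8\delta\le8r$, we can write $c_{i+1}=F(c_i)+DF(c_i)v+e$ with $\|v\|\le128r$ and $\|e\|\le\delta/2\le sr/2$. Since $\|c_i-y\|\le2r$,
\[
F(c_i)+DF(c_i)v=F(y)+DF(y)(c_i-y+v)+e',
\]
where $\|e'\|\le(2+256)MK^2r^2\le\sigma_*r$. We have $\|c_i-y+v\|\le130r$. By (\ref{eq:ell}), the distance from $c_{i+1}$ to the center of one of these children is thus at most $261\bar\sigma(y)r+sr/2\le sr$.

\emph{Step 4: choosing the root.} As roots, take all balls that are concentric with one of the $\nu$ balls in Definition~\ref{def:trap}(c) and have a radius $2^a\delta\in[r_*,\bar r]$ with $a$ an integer. Their trees have at most
\[
\nu(1-2^{-d})^{-1}(\bar r/\delta)^d\le C\nu(M\delta)^{-d}
\]
nodes of radius $\delta$. We show that these nodes cover $R_h$.

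Given a chain with $\ell\ge\log(8r_*/h)$, define radii backwards by $r_\ell=\delta$ and $r_i=r_{i+1}/s(c_i)$. Then $r_0\ge2^\ell\delta\ge r_*$. Let $i$ be the largest index with $r_i\ge r_*$. Either $i=\ell$ and $r_i=r_*$, or $r_i<r_*/(600\sigma_*)=\bar r$. In both cases $c_i$ lies in a root of radius $r_i$. Repeated use of Step 3 places $c_{i+1},\dots,c_\ell$ in nodes of radii $r_{i+1},\dots,r_\ell=\delta$. $\Box$

\begin{lemma}\label{lem:count}
Let $h\le\min\{r_*,\eta/(20K),1/(100MK^3)\}$ and $y\in R_h\cap f(U)$. Then Algorithm~\ref{alg:core} returns a set, after generating at most $C\nu(Mh)^{-d}$ net points and $C\nu(Mh)^{-d/2}$ anchors.
\end{lemma}
\textbf{Proof of Lemma~\ref{lem:count}}: We show by induction that all centers lie in $R_h\cap(f(U)+17Kh\B)$. Let $c$ be such a center. By Lemma~\ref{lem:encl}, each $z_t$ lies in $f(U)+17Kh\B$. The tested balls then lie in $f(U)+19Kh\B\subseteq U$, so no ball test fails. By tightness, each net point lies in $F(c)+17Kh\B\subseteq U$ and extends a chain ending at $c$. This completes the induction.

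Centers are more than $h/4$ apart, so a ball of radius $h/8$ contains at most one. Lemma~\ref{lem:cover} bounds their number by $C\nu(Mh)^{-d}$. By convexity and symmetry, (\ref{eq:tight}) implies $Y\B\subseteq16DF(c)\B+\frac1{16}\B$, and so $\sigma_i(Y)\le16\sigma_i(DF(c))+1/16$. Thus $\|Y\|\le17K$ and, by (\ref{eq:small}), $\sigma_{k+1}(Y)<1/4$. Each center therefore produces at most $C$ net points.

Anchors are more than $\rho$ apart, and each is within $0.03h$ of $f^t(c)$ for some $t<m$ and $c\in R_h$. Apply Lemma~\ref{lem:cover} with $\delta=\min\{r_*,\rho/(4K)\}\ge h/8$. Two anchors with the same $t$, whose points $c$ share a ball of this cover, would be at distance at most $2K\delta+0.06h<\rho$. So there are at most $mC\nu(M\delta)^{-d}\le C\nu(Mh)^{-d/2}$ anchors. $\Box$

\subsection{Deciding infinite-horizon safety}
The parameters of the trap are unknown, so Algorithm~\ref{alg:decide} tries them in stages of growing budget. Let
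\[
T_b=(n+1)2^b,\qquad h_{m,j}=\frac{2^{-j}}{100M(L+1)^{3m}} .
\]

\begin{algorithm}[h]
\caption{Membership in the maximal invariant set}\label{alg:decide}
\textbf{Input:} $x$, $X$, $L$, $M$. For stages $b=1,2,\dots$:
\begin{enumerate}
\item Simulate $x$ for $T_b$ steps. If the trajectory leaves $X$, answer ``$x\notin O_\infty$'' at once.
\item For all $1\le m\le b$ and $1\le j\le b^2$, run Algorithm~\ref{alg:core} on $(f^{T_b}(x),m,h_{m,j})$. Abort a run that needs more than $2^b$ anchors or $4^b$ net points.
\item If a run has returned a set, answer ``$x\in O_\infty$'' and output the set.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $f\in\mathcal F(L,M)$ and $x\in X$.\\
(i) Any answer of Algorithm~\ref{alg:decide} is correct. A positive answer comes with a finite union of balls that is a core and is reached by the trajectory of $x$.\\
(ii) Suppose that there is a $(d,m,\nu,\eta)$-trap with $\tau(x)<\infty$, and let
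\[
Q=\tau(x)+(n+1)\,\nu\,(M\eta)^{-d/2}.
\]
Then the algorithm stops after at most $CQ\log^3Q$ queries and in time $CQ^{O(1)}$, where $C$ depends only on $L,m,d$.
\end{theorem}
\textbf{Proof of Theorem~\ref{thm:main}}: Part (i) follows from Lemmas~\ref{lem:encl} and~\ref{lem:sound}.

For (ii), let $j\ge1$ be least with $h=h_{m,j}\le\min\{r_*,\eta/(20K)\}$. Then $h\ge\eta/C$, and both $j$ and $\ell=\lceil\log(8r_*/h)\rceil$ are at most $C+\log(1/(M\eta))$. Consider a stage with
\begin{align}\label{eq:stage}
2^b\ge C_0W,\qquad T_b\ge2\tau(x),
\end{align}
where $C_0=C_0(L,m,d)$ is large. Then $\log(1/(M\eta))\le2b/d$. For large $C_0$, this gives $m\le b$, $j\le b^2$ and $m\ell<2^b\le T_b/2$.

If the trajectory has not left $X$ in this stage, it has been in $U$ since time $T_b/2$. An orbit of $F$ in $U$ is an $h$-chain, so $f^{T_b}(x)\in R_h\cap f(U)$. By Lemma~\ref{lem:count}, the run with parameters $(m,j)$ needs at most $CW\le2^b$ anchors and $CW^2\le4^b$ net points. It therefore returns a set.

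Stage $b$ makes at most $2b^3T_b$ queries, and its time is polynomial in $n$ and $2^b$. The first stage satisfying (\ref{eq:stage}) has $T_b\le CQ$. Summing over the stages proves (ii). $\Box$

Theorem~\ref{thm:main} replaces the stopping rule of \cite{WJ19} by a proof. For samples with finite settling times, it computes exactly the horizon used in \cite[Theorem~2]{WJ19}. The trap affects only the cost: without one, the algorithm may run forever, but it never gives a false certificate.

\subsection{A bound without the state dimension}
The factor $n$ is the price of a full Jacobian. An enclosure needs only the image ellipsoid, which can be estimated from random directions and checked on independent ones, as in randomized range finding \cite{HMT11}.

A \emph{randomized enclosure with $p$ probes} at $c$ is computed as follows. Simulate $z_t=f^t(c)$ and apply the ball tests for $t<m$. Draw independent $n\times p$ matrices $G,G'$ with i.i.d.\ $N(0,1/p)$ entries, and let $J=DF(c)$. Finite differences of $F$ along their columns give matrices $V,V'$ with
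\[
\|V-JG\|\le10^{-3},\qquad\|V'-JG'\|\le10^{-3}.
\]
The steps are chosen from (\ref{eq:taylor}), separately for each matrix, and small enough to stay in $B(c,h)$. This takes $m(2p+1)$ queries in all. If
\begin{align}\label{eq:test}
V'V'^\top\preceq25\,VV^\top+\tfrac1{400}I,
\end{align}
return $(F(c),10V)$. Otherwise report failure.

\begin{lemma}\label{lem:random}
(i) For any $c$, an invalid enclosure is returned with probability at most $e^{-p/4}$.\\
(ii) Let $c$ lie in a $(d,m,\nu,\eta)$-trap and pass the ball tests, and let $p\ge\max\{16k,10^6\|J\|_{\rm F}^2\}$. Then a tight enclosure is returned with probability at least $1-6e^{-p/32}$.
\end{lemma}
\textbf{Proof of Lemma~\ref{lem:random}}: (i) By (\ref{eq:taylor}), a returned enclosure is valid if $J\B\subseteq10V\B+\frac15\B$. Fix $G$ and suppose that this inclusion fails. Comparing support functions gives a unit vector $u$ with $\|J^\top u\|>10\|V^\top u\|+1/5$. Then (\ref{eq:test}) implies
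\[
\|G'^\top J^\top u\|\le5\|V^\top u\|+0.051<\tfrac12\|J^\top u\| .
\]
As $u$ does not depend on $G'$, this has probability at most $\Pr(\chi_p^2<p/4)\le(e^{3/4}/4)^{p/2}\le e^{-p/4}$.

(ii) Write $J=J_1+J_2$, where $J_1$ keeps the $k$ largest singular values. Then $\|J_2\|\le1/4000$. We use two standard Gaussian estimates.

First, on a fixed subspace of dimension at most $k$, the singular values of $G^\top$ are within $\sqrt{k/p}+t$ of $1$, except with probability $2e^{-pt^2/2}$ \cite[Theorem~II.13]{DS01}. We apply this to the range of $J_1^\top$, with $t=1/4$.

Second, $\mathbb E\|J_2G\|\le\|J_2\|+\|J_2\|_{\rm F}/\sqrt p$, and $\|J_2G\|$ exceeds its mean by more than $\|J_2\|$ with probability at most $e^{-p/2}$ \cite[Propositions~10.1 and~10.3]{HMT11}. Outside this event, $\|J_2G\|\le0.0015$.

Both estimates hold for $G$ and $G'$ except with probability $6e^{-p/32}$. In that case, for every unit vector $u$, both $\|V^\top u\|$ and $\|V'^\top u\|$ lie in
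\[
\big[\tfrac12\|J^\top u\|-\xi,\ \tfrac32\|J^\top u\|+\xi\big],\qquad \xi=1/160 .
\]
Hence $\|V'^\top u\|^2\le(3\|V^\top u\|+4\xi)^2\le18\|V^\top u\|^2+32\xi^2$, which implies (\ref{eq:test}). Also $10\|V^\top u\|\le15\|J^\top u\|+1/16$, which implies (\ref{eq:tight}). $\Box$

Given $\beta\in(0,1)$, the \emph{randomized version} of Algorithm~\ref{alg:decide} uses $T_b=2^{b+1}$, no anchors, and randomized enclosures with $p_b=\lceil2^b+32\ln(12b^38^b/\beta)\rceil$ probes.

\begin{theorem}\label{thm:random}
For every $f\in\mathcal F(L,M)$, the randomized version gives a wrong answer, or outputs a set that is not a core, with probability at most $\beta$. Suppose that $U$ is a $(d,m,\nu,\eta)$-trap of size $W$ with $\tau(x)<\infty$, and let
\[
H=\max_{y\in U}\|Df^m(y)\|_{\rm F}^2,\qquad Q'=1+\tau(x)+W+H .
\]
Then, with probability at least $1-\beta$, it stops within $CQ'^3\log^4(Q')\log(2/\beta)$ queries, where $C$ depends only on $L,m,d$.
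\end{theorem}
\textbf{Proof of Theorem~\ref{thm:random}}: Stage $b$ computes at most $2b^34^b$ enclosures, and $2b^34^b\cdot6e^{-p_b/32}\le\beta2^{-b}$. We apply Lemma~\ref{lem:random}(i) to each enclosure, conditionally on the past. A union bound and Lemma~\ref{lem:sound} give the first claim.

Now take the first stage that satisfies (\ref{eq:stage}) and $2^b\ge\max\{16k,10^6H\}$, so that $2^b\le CQ'$. Consider the run $(m,j)$ from the proof of Theorem~\ref{thm:main}. Apart from the count of anchors, the proof of Lemma~\ref{lem:count} uses only tightness and $\|z_t-f^t(c)\|\le0.03h$. By Lemma~\ref{lem:random}(ii) and the same union bound, this run returns a set with probability at least $1-\beta$. Finally, stage $b$ makes at most $T_b+2b^44^b(2p_b+1)$ queries, and $p_b\le C2^b\log(2/\beta)$. $\Box$

The probability here concerns only the random probes. Outside an event of probability $\beta$, every point of the output is safe forever.

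\section{Invariant set identification}\label{sec:set}
We now pass from single states to the whole of $O_\infty$. Let $\PP$ be any Borel probability measure on $X$ from which we can sample. We keep the implicit representation of \cite{WJ19} and add a terminal condition. For a union $S$ of cores, let
\begin{align}
Z(S,T)=\bigcup_{t=0}^{T}\{x\in O_t: f^t(x)\in S\}.
\end{align}
Membership is decided by at most $T$ queries. For $\epsilon,\beta\in(0,1)$, put $N_b=\lceil12\epsilon^{-1}\ln(2^b/\beta)\rceil$, and let $T_b=(n+1)2^b$ again.

\begin{algorithm}[h]
\caption{Approximation of the maximal invariant set}\label{alg:set}
\textbf{Input:} $X$, $L$, $M$, $\PP$, $\epsilon$, $\beta$. For stages $b=1,2,\dots$:
\begin{enumerate}
\item Draw $2\cdot4^bN_b$ states. For each, carry out Steps 1 and 2 of stage $b$ of Algorithm~\ref{alg:decide}, skipping Step 2 if the trajectory leaves $X$.
\item Let $S$ be the union of all returned sets, $T=T_b$ and $Z=Z(S,T)$.
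\item Draw $N_b$ new states. If at most $\epsilon N_b/2$ of them lie in $O_T\setminus Z$, return $(S,T)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:set}
Let $f\in\mathcal F(L,M)$.\\
(i) Every output of Algorithm~\ref{alg:set} satisfies
\[
f(Z)\subseteq Z,\qquad Z\subseteq O_\infty\subseteq O_T .
\]
(ii) The probability that it stops with $\PP(O_T\setminus Z)>\epsilon$ is at most $\beta$.\\
(iii) Suppose that there are a $(d,m,\nu,\eta)$-trap of size $W$ and a time $\tau_\epsilon$ with $\PP(\tau>\tau_\epsilon)\le\epsilon/8$. Then the algorithm stops almost surely. With probability at least $1-\beta$, it makes
\[
\tilde O\big(n\,(W+\tau_\epsilon)^3\,\epsilon^{-1}\log(2/\beta)\big)
\]
queries. The hidden factors are a constant depending only on $L,m,d$ and logarithms of $1+W+\tau_\epsilon$.
\end{theorem}
\textbf{Proof of Theorem~\ref{thm:set}}: (i) Let $x\in O_t$ and $f^t(x)\in S$. If $t\ge1$, then $f(x)\in Z$ with time $t-1$. If $t=0$, then $x$ lies in a core of some period $m'\le b\le T$, and $f(x)\in Z$ with time $m'-1$. So $Z$ is invariant, and the inclusions follow.

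(ii) If $\PP(O_T\setminus Z)>\epsilon$ at stage $b$, the Chernoff bound shows that Step 3 succeeds with probability at most $e^{-\epsilon N_b/8}\le\beta2^{-b}$. We sum over $b$.

(iii) Take $h$ and $C_0$ as in the proof of Theorem~\ref{thm:main}, and any stage with $2^b\ge C_0W$ and $T\ge2\tau_\epsilon$. The set $E=\{x\in O_T:\tau(x)\le\tau_\epsilon\}$ satisfies $\PP(O_T\setminus E)\le\epsilon/8$ and $f^T(E)\subseteq R_h$. By Lemma~\ref{lem:cover}, after increasing $C_0$, we can split $E$ into at most $4^b$ Borel cells, each mapped by $f^T$ into a ball of radius $h/8$. If a state $x$ drawn in Step 1 lies in a cell, then $S\supseteq B(f^T(x),h)$, so the whole cell lies in $Z$.

Cells of measure below $\epsilon4^{-b}/8$ have total measure at most $\epsilon/8$. All other cells receive a sample, except with probability $4^be^{-\epsilon N_b/4}\le\beta2^{-b}$. In that case $\PP(O_T\setminus Z)\le\epsilon/4$, and the Chernoff bound shows that Step 3 fails with probability at most $e^{-\epsilon N_b/12}\le\beta2^{-b}$.

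Each such stage thus stops with probability at least $1-\beta$, and the first has $2^b\le C(W+\tau_\epsilon)$. Stage $b$ makes $O(n\,b^38^bN_b)$ queries, which gives the bound. $\Box$

By Proposition~\ref{prop:trap}, the hypothesis of (iii) holds for every $\epsilon$ and every $d>\dim_LA$ if $\PP$-almost every point of $O_\infty$ converges to a compact, invariant, asymptotically stable set $A\subseteq\operatorname{int}X$. This set may consist of several attractors. No regularity of the boundary of $O_\infty$ is needed.

\section{Lower bounds}\label{sec:lower}
We first show that the bound $M$ cannot be dropped. The proofs in this section use the classical devices of hidden directions and hidden bumps \cite{NY83}. Parts (i) and (ii) below hold for every system and every data set. Call a map \emph{escaping} if the trajectory of Lebesgue-almost every point is unbounded. The maximal invariant set of such a map has zero volume.

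\begin{theorem}\label{thm:lip}
Let $n\ge2$ and let $D\subseteq\R^n$ be finite.\\
(i) Let $f$ be $L_0$-Lipschitz and $L_1>\max\{1,L_0\}$. There is $c=c(L_0,L_1)>0$ such that, if $|D|<\frac12e^{cn}$, some escaping $L_1$-Lipschitz map agrees with $f$ on $D$.\\
(ii) If $f\in\mathcal F(L,M)$ and $|D|\le n/2$, some escaping map in $\mathcal F(L,M)$ agrees with $f$ on $D$.\\
(iii) Let $L_1>1$. Suppose that a randomized algorithm makes at most $q$ queries, accepts $f(x)=x/2$ with probability at least $2/3$, and accepts each escaping $L_1$-Lipschitz map with probability at most $1/3$. Then $q\ge\frac1{12}e^{cn}$ for some $c=c(L_1)>0$.
\end{theorem}
\textbf{Proof of Theorem~\ref{thm:lip}}: For a unit vector $u$, write $x=(y,\xi)$ with $\xi=\langle u,x\rangle$ and $y=\Pi x$, the projection onto $u^\perp$. If $u$ is uniform on the sphere, then for fixed $x$ and $\gamma\in(0,1)$,
\begin{align}\label{eq:cap}
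\Pr\big(|\langle u,x\rangle|>\gamma\|x\|/2\big)\le2e^{-n\gamma^2/8},
\end{align}
see \cite[Lemma~2.2]{Ball}.

(i) Choose $\lambda>\max\{1,L_0\}$ and $\gamma\in(0,1)$ with $\lambda(1+\gamma)^3\le L_1$, and let $c=\gamma^2/16$. The set $D\cup f(D)$ has at most $2|D|^2$ pairs of points. By (\ref{eq:cap}), there is $u$ such that all these pairs satisfy $|\xi-\xi'|\le\gamma\|x-x'\|/2$, and hence $|\xi-\xi'|\le\gamma\|y-y'\|$. Real-valued Lipschitz functions extend with the same constant, so $D\cup f(D)$ lies on the graph of a $\gamma$-Lipschitz function $\psi:u^\perp\to\R$. Define
\begin{align*}
\Phi(y,\xi)&=(y,\ \xi+\psi(y)),\\
\tilde g(y,\xi)&=\big(\Pi f(\Phi(y,0)),\ \lambda\xi\big),
\end{align*}
and $g=\Phi\circ\tilde g\circ\Phi^{-1}$. The maps $\Phi$ and $\Phi^{-1}$ are $(1+\gamma)$-Lipschitz, and $\tilde g$ is $\lambda(1+\gamma)$-Lipschitz. So $g$ is $L_1$-Lipschitz. For $x\in D$, both $x$ and $f(x)$ lie on the graph, so $g(x)=\Phi(\Pi f(x),0)=f(x)$. Each step of $g$ multiplies $\xi-\psi(y)$ by $\lambda$. Thus every point off the graph has an unbounded trajectory.

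(ii) Now $D\cup f(D)$ has at most $n$ points and lies in an affine hyperplane. We use the same construction with constant $\psi$ and $\lambda=2$. Then $\Phi$ is a translation and $D\tilde g$ is block diagonal, so $g\in\mathcal F(L,M)$.

(iii) Choose $\kappa>1/2$ and $\gamma\in(0,1)$ with $1/2+\kappa(1+\gamma)\le L_1$. Choose $r>0$ such that, with probability at least $5/6$, the run on $f$ queries no point with $0<\|x\|<4r$. Let
\[
g_u(x)=\frac x2+\kappa\operatorname{sgn}(\xi)\big(|\xi|-\gamma(\|y\|-r)_+\big)_+u .
\]
This map is $L_1$-Lipschitz. It halves $y$ and keeps a nonzero $\xi$ nonzero. Once $\|y\|\le r$, it multiplies $\xi$ by $1/2+\kappa>1$. So it is escaping.

The map $g_u$ equals $f$ at the origin. It also equals $f$ wherever $\|x\|\ge4r$ and $|\xi|\le\gamma\|x\|/2$, because there $\|y\|-r\ge\|x\|/2$. For uniform $u$ and the same random choices, the runs on $f$ and $g_u$ therefore differ with probability at most $1/6+2qe^{-n\gamma^2/8}$. This must be at least $1/3$. $\Box$

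Cores built from balls have positive volume. By (i), the certificates of Theorem~\ref{thm:main} would thus need exponentially many queries under a strict Lipschitz bound larger than one, with no bound $M$. By (iii), allowing errors does not help, even for $x/2$. By (ii), linear growth in $n$ is unavoidable for error-free certificates, so the error probability in Theorem~\ref{thm:random} is necessary.

We turn to the exponent of the margin.

\begin{theorem}\label{thm:exp}
There are absolute constants $L,M$ with the following property. For integers $k\ge1$ and $n>2k$, there is $f\in\mathcal F(L,M)$ with an attractor $A$ such that $\dim_LA=k$. For each $d\in(k,k+1]$ and all small $\eta$, the set $X=A+2\eta\B$ is a $(d,m,\nu,\eta)$-trap, with $m,\nu$ depending only on $d$.

Let $x\in X$. Suppose that an algorithm answers ``$x\in O_\infty$'' with probability at least $2/3$ on $f$, and with probability at most $1/3$ on each map in $\mathcal F(L,M)$ for which this answer is false. Then its expected number of queries on $f$ is at least $c_k\eta^{-k/2}$, where $c_k>0$ depends only on $k$.
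\end{theorem}
\textbf{Proof of Theorem~\ref{thm:exp}}: Write $\R^n=\mathbb C^k\times\R^{n-2k}$. Let $\varphi:\mathbb C\to\mathbb C$ be smooth and compactly supported, with $\varphi(z)=z/|z|$ for $1/2\le|z|\le2$. Let
\[
f(z,w)=\big(e^{\mathrm i\alpha_1}\varphi(z_1),\dots,e^{\mathrm i\alpha_k}\varphi(z_k),\ w/2\big),
\]
where $\alpha_1,\dots,\alpha_k,\pi$ are rationally independent. The Jacobian is block diagonal, so $f\in\mathcal F(L-1,M-1)$ for some absolute $L,M$. The torus $A=\{|z_1|=\dots=|z_k|=1,\ w=0\}$ is asymptotically stable, and every orbit in $A$ is dense in $A$.

Near $A$, the singular values of $Df^m$ are the $k$ numbers $1/|z_j|$, followed by $2^{-m}$ and $0$ with multiplicities. So $\dim_LA=k$, and $\Psi_d(Df^m)\le2^{k-m(d-k)}\le\theta$ on $X$ for a suitable $m$. Also $f(X)\subseteq A+\eta\B$. For $\eta\le r_*/4$, doubling the radii in a cover of $A$ by balls of radius $r_*/2$ gives a cover of $X$. So $X$ is a trap as claimed.

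Take a smooth radial function $\chi$ that equals $1$ on $\frac12\B$ and vanishes outside $\B$. Its first two derivatives can be bounded by an absolute constant $C_1$. Let $r=\sqrt{4C_1\eta}$. There are $P\ge3c_k\eta^{-k/2}$ disjoint balls $B(a_i,r)$ with $a_i\in A$. With $e_n$ the last coordinate vector, define
\[
g_i(x)=f(x)+4\eta\,\chi\big((x-a_i)/r\big)e_n .
\]
For small $\eta$, we have $g_i\in\mathcal F(L,M)$ and $2\eta<r/2$.

Suppose that a trajectory of $g_i$ stays in $X$. Its $z$-component evolves as under $f$, so the trajectory enters $B(a_i,r/2)$. At the next step its last coordinate is at least $3\eta$, a contradiction. Hence $O_\infty$ is empty for every $g_i$. Since $g_i=f$ outside $B(a_i,r)$, the run on $f$ must query this ball with probability at least $1/3$. Summing over $i$ proves the claim. $\Box$

For these systems, Theorem~\ref{thm:main} gives the exponent $d/2$ for every $d>k$. The optimal exponent of $1/\eta$ is therefore exactly half the Lyapunov dimension.

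\section{Examples}\label{sec:ex}
\begin{example}
As in \cite[Proposition~1]{WJ19}, suppose that the origin is an asymptotically stable equilibrium in the interior of $X$ and attracts all of $X$. By Proposition~\ref{prop:trap}, there is a trap with $\nu=1$ for which $\tau$ is finite everywhere on $X$. So Algorithm~\ref{alg:decide} decides every state. If all eigenvalues of $Df(0)$ lie inside the unit circle, any $d>0$ can be used.
\end{example}

In a family of systems of growing dimension, the parameters of a trap may themselves grow with $n$. The next example gives a class in which they do not.

\begin{example}
Consider systems with $q$ slow modes and arbitrarily many fast ones, in the sense that
\[
\|(I-P)Df(x)\|\le1/8\quad\text{for all }x,
\]
for some orthogonal projector $P$ of rank $q$. Suppose also that a nonempty compact set $U_0\subseteq X$ lies in a ball of radius $R$ and satisfies $f(U_0)+\eta_0\B\subseteq U_0$ with $\eta_0>0$. The modes may be coupled in both directions, and the slow ones may be chaotic. None of this is given to the algorithms.

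We have $\sigma_{q+1}(Df)\le1/8$. Choose an integer $d>q$ with $L^q8^{q-d}\le1/2$, and let $m=12(d+1)$. Then $\Psi_d(Df^m)\le2^{-m}\le\theta$ everywhere. The image of $B(c,r)$ lies in $f(c)+LrP\B+\frac r8\B$, so it is covered by $(1+8L)^q$ balls of radius $r/2$.

Choose $\ell\ge0$ with $2^{-\ell}R\le r_*/2$, and let $\eta=\min\{\eta_0,r_*L^{-\ell}/2\}$. The compact sets $U_{i+1}=f(U_i)+\eta\B$ decrease, and $U_\ell\subseteq f^\ell(U_0)+\frac{r_*}2\B$. So $U_\ell$ is a trap with $\nu\le(1+8L)^{q\ell}$, and $\tau\le\ell$ on $U_0$.

All these parameters depend only on $L,M,q,R,\eta_0$. With those fixed, Theorem~\ref{thm:main} certifies any state of $U_0$ with $\tilde O(n)$ queries. If $\|Df\|_{\rm F}$ is also bounded uniformly in $n$, then so is $H$, and the number of queries in Theorem~\ref{thm:random} does not depend on $n$ at all.
\end{example}

\section{Conclusions}
Bounds on the first two derivatives allow finitely many simulations to prove exact invariance near any attractor inside the constraints. The state dimension enters the query bounds linearly, up to logarithms, and the exponent of the margin is set by the Lyapunov dimension. A Lipschitz bound alone cannot give such results, even for a linear contraction.

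The results have limits. They require exact simulations from freely chosen states. The constants are large and grow at least exponentially with $d$ and $m$, and we have not tested the algorithms numerically. The exponent is shown to be optimal only at integer Lyapunov dimensions, and we do not claim that the polynomial bounds in Theorems~\ref{thm:random} and~\ref{thm:set} are sharp.

\begin{thebibliography}{99}
\bibitem{Bla99} F. Blanchini. Set invariance in control. \emph{Automatica}, 35, 1999.
\bibitem{GT91} E. G. Gilbert and K. T. Tan. Linear systems with state and control constraints: the theory and application of maximal output admissible sets. \emph{IEEE Trans. Automat. Control}, 36, 1991.
\bibitem{WJ19} Z. Wang and R. M. Jungers. Data-driven computation of invariant sets of discrete time-invariant black-box systems. arXiv:1907.12075.
\bibitem{Survey} B. Samari, A. Abate, A. Girard, M. Zamani, A. Nejati and A. Lavaei. Data-driven formal methods for complex dynamical systems: a survey. arXiv:2607.27908.
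\bibitem{DMAKT26} E. Dietrich, V. Madabushi, M. Arcak, H. Krasowski and M. Tucker. Finite-step invariant sets for hybrid systems with probabilistic guarantees. arXiv:2604.05102.
\bibitem{Korda} M. Korda. Computing controlled invariant sets from data using convex optimization. arXiv:1912.03256.
\bibitem{KD23} A. Kashani and C. Danielson. Data-driven invariant set for nonlinear systems with application to command governors. arXiv:2310.08679.
\bibitem{Strong25} A. K. Strong et al. Data driven synthesis of provable invariant sets via stochastically sampled data. arXiv:2511.19421.
\bibitem{DDTA25} E. Dietrich et al. Data-driven reachability with scenario optimization and the holdout method. arXiv:2504.06541.
\bibitem{LTSM26} J. Liu, I. Tabbara, H. Sibai and E. Mallada. Fundamental limits of sampling-based reachability: geometry and flow distortion. arXiv:2610.40473.
\bibitem{GZJ26} F. Galarza-Jimenez, M. Zamani and S. Jafarpour. Trajectory-based safety of monotone systems: verification and control synthesis. arXiv:2605.16660.
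\bibitem{AZJ26} A. Alavi, M. Zamani and S. Jafarpour. Scalable neural safety certification via monotonicity. arXiv:2611.11119.
\bibitem{GDT} M. Guo, C. De Persis and P. Tesi. Data-driven stabilizer design and closed-loop analysis of general nonlinear systems via Taylor's expansion. Preprint, 2022.
\bibitem{DM07} A. Donz\'e and O. Maler. Systematic simulation using sensitivity analysis. In \emph{HSCC}, 2007.
\bibitem{FM15} C. Fan and S. Mitra. Bounded verification with on-the-fly discrepancy computation. In \emph{ATVA}, 2015.
\bibitem{DH96} M. Dellnitz and A. Hohmann. The computation of unstable manifolds using subdivision and continuation. In \emph{Nonlinear Dynamical Systems and Chaos}, Birkh\"auser, 1996.
\bibitem{DHZ16} M. Dellnitz, M. Hessel-von Molo and A. Ziessler. On the computation of attractors for delay differential equations. arXiv:1508.07182.
\bibitem{SBM22} Y. Shen, M. Bichuch and E. Mallada. Model-free learning of regions of attraction via recurrent sets. arXiv:2204.10372.
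\bibitem{DO80} A. Douady and J. Oesterl\'e. Dimension de Hausdorff des attracteurs. \emph{C. R. Acad. Sci. Paris}, 290, 1980.
\bibitem{Hunt96} B. R. Hunt. Maximum local Lyapunov dimension bounds the box dimension of chaotic attractors. \emph{Nonlinearity}, 9, 1996.
\bibitem{Temam} R. Temam. \emph{Infinite-Dimensional Dynamical Systems in Mechanics and Physics}. Springer, 2nd edition, 1997.
\bibitem{HMT11} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. \emph{SIAM Review}, 53, 2011.
\bibitem{DS01} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{NY83} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.
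\end{thebibliography}
\end{document}
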